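# THE JACOBIAN, THE BALL OF THE INVERSE FUNCTION AND NEWTON'S METHOD IN COMPLEX BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ map an open subset of $\mathbf C^n$ holomorphically and properly onto a ball with center $f(x_0)$ and radius $b$. We prove that the inverse function at $x_0$ exists on the concentric ball of radius $b\,|\det f'(x_0)|^2/\sup|\det f'|^2$. This radius is the best possible in every dimension and for every norm, and it involves no Lipschitz constant. The estimate holds for bounded holomorphic maps of complex Banach spaces which satisfy a boundary condition and whose inverse derivative has a scalar holomorphic denominator. For these maps we deduce a Bloch theorem of exact order. We also bound, independently of the dimension and of all Lipschitz constants, the number of Euler steps needed to approach any value in the full ball of radius $b$. As an application, the Bloch constant for nonconstant holomorphic self-maps of $\mathbf P^n$, taken over all degrees, has exact order $n^{-1/2}$.

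---

This paper concerns the equation

$$f(x)=y \tag{0.1}$$

for a holomorphic map between complex Banach spaces $\mathbf X$ and $\mathbf Y$, together with Newton's method

$$x_{j+1}=x_j-f'(x_j)^{-1}(f(x_j)-y). \tag{0.2}$$

Wang [1] found the largest ball on which a Lipschitz condition with $L$ average guarantees the local inverse $f_{x}^{-1}$. We shall use the case of constant $L$ [1, Theorem 4.1]: *if $\|f'(x)^{-1}f'(x')-\mathrm I\|\le L\|x'-x\|$ for $x'\in \mathrm B(x,1/L)$, then $f_x^{-1}$ exists and is differentiable, with values in $\mathrm B(x,1/L)$, on the open ball with center $f(x)$ and radius*

$$\frac1{2L\|f'(x)^{-1}\|}. \tag{0.3}$$

This radius is exact for the class defined by $L$. For an individual map in several variables it may be too small by an arbitrarily large factor, and the same is true of the estimate in terms of Smale's $\gamma$ [2]. Since $L$ itself contains a factor $\|f'(x)^{-1}\|$, the radius (0.3) is quadratic in $1/\|f'(x)^{-1}\|$. We show that over the complex numbers, under a boundary condition, this quadratic estimate improves itself: the exponent stays and the constants disappear.

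Let $\Omega\subset\mathbf X$ be open, $x_0\in\Omega$ and $y_0=f(x_0)$. Our hypotheses are the following.

**(A)** For some $\delta>0$, $f$ is holomorphic and bounded on $\Omega+\mathrm B(0,\delta)$.

**(B)** $\|f(x)-y_0\|\ge b>0$ for all $x\in\partial\Omega$.

**(C)** There are a bounded holomorphic function $\varphi:\Omega\to\mathbf C$ with $\varphi(x_0)\neq0$ and a constant $C$ such that, wherever $\varphi(x)\ne0$, the operator $f'(x)$ is invertible and

$$|\varphi(x)|\,\|f'(x)^{-1}\|\le C\sup_\Omega|\varphi| .$$

We call $\varphi$ a *denominator*. The Jacobian determinant is one in finite dimension, and Carleman's determinant is one when the derivatives differ by uniformly bounded Hilbert–Schmidt operators. Critical points of $f$ are allowed in $\Omega$. Put

$$\Lambda=\log\frac{\sup_\Omega|\varphi|}{|\varphi(x_0)|}. \tag{0.4}$$

By (A) and Cauchy's inequalities, $\|f''\|\le L_0$ on $\Omega+\mathrm B(0,\delta/2)$ for some $L_0>0$. None of the radii or step counts below depends on $\delta$, $C$ or $L_0$.

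A point $x\in\Omega$ is *regular* if $f'(x)$ is invertible. For such a point, $R(x)$ denotes the radius of the largest ball about $f(x)$ to which $f_x^{-1}$ extends holomorphically with values in $\Omega$. Such an extension is called an *inverse branch*. The unit disc is written $\mathbf D$.

## 1. The ball of the inverse function

**Theorem 1.1.** *Under the hypotheses* (A)–(C),

$$R(x_0)\ \ge\ b\,e^{-2\Lambda}=b\,\frac{|\varphi(x_0)|^2}{\sup_\Omega|\varphi|^2}. \tag{1.1}$$

Equality can occur for every value of $\Lambda$; see Section 4.

The proof needs two lemmas. In both, $S$ is a Hausdorff space and $\pi:S\to\mathbf C$ is a local homeomorphism. A *section* over an open set $U$ is a continuous map $s:U\to S$ with $\pi\circ s=\mathrm{id}$. Two sections over a connected set coincide if they agree at one point.

**Lemma 1.2.** *Let $s$ be a section over an open disc $\Delta$ which extends to no neighborhood of $\overline\Delta$. Then there is a point $a\in\partial\Delta$ with the following property. If an open disc $\Delta'$ carries a section which agrees with $s$ at some point of $\Delta\cap\Delta'$, then $a\notin\Delta'$.*

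*Proof.* Otherwise every $a\in\partial\Delta$ is the center of a small disc $\Delta_a$ carrying a section which equals $s$ on $\Delta_a\cap\Delta$. If $\Delta_a\cap\Delta_{a'}$ is not empty, it is convex and meets $\Delta$, so the two sections agree on it. Together these sections extend $s$ to a neighborhood of $\overline\Delta$. □

Now suppose that $\pi(S)\subset\mathbf D$, and write $[z,w]=|z-w|/|1-\bar wz|$. For $p\in S$, let $\rho(p)$ be the largest $\rho\in(0,1]$ such that the disc $\{\tau\in\mathbf D:[\tau,\pi(p)]<\rho\}$ carries a section through $p$. The function $\rho$ does not change when $\pi$ is composed with an automorphism of $\mathbf D$.

**Lemma 1.3.** *Let $\varphi:S\to\overline{\mathbf D}$ be holomorphic along every section. If $\rho\ge c|\varphi|^2$ on $S$ for some $c>0$, then $\rho\ge|\varphi|^2$ on $S$.*

*Proof.* Suppose the conclusion fails. Then for some $\eta>0$ the function

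$$w=(2+\eta)\log|\varphi|-\log\rho$$

takes a positive value. The hypothesis gives $w\le\eta\log|\varphi|-\log c$, so $m=\sup w$ is positive and finite. At a point where $w>m/2$ we have $|\varphi|^\eta>c$, and hence

$$c^{1+2/\eta}\le\rho\le e^{-m/2}.$$

Therefore the number

$$r=\lim_{\varepsilon\downarrow0}\ \sup\{\rho(p):w(p)>m-\varepsilon\}$$

lies in $(0,1)$. Choose $p_k$ with $w(p_k)\to m$ and $\rho_k=\rho(p_k)\to r$, where every $\rho_k<1$.

Fix $k$. Let $s_k$ be the section through $p_k$ over its maximal disc, and let $a$ be given by Lemma 1.2. After an automorphism of $\mathbf D$ we may assume that $\pi(p_k)=0$ and $a=\rho_k$. Lemma 1.2 gives $\rho(s_k(z))\le[z,\rho_k]$ for $|z|<\rho_k$. Consequently the subharmonic function

$$v_k(z)=(2+\eta)\log|\varphi(s_k(z))|-\log[z,\rho_k],\qquad |z|<\rho_k,$$

satisfies

$$v_k\le w\circ s_k\le m,\qquad v_k(0)=w(p_k). \tag{1.2}$$

The nonnegative function $m-v_k$ has mean at most $m-w(p_k)$ on the circle $|z|=\rho_k/2$. So the left half of this circle contains a point $z_k$ with

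$$m-v_k(z_k)\le2(m-w(p_k)).$$

Put $q_k=s_k(z_k)$ and let $k\to\infty$. By (1.2),

$$w(q_k)\to m,\qquad \log\frac{[z_k,\rho_k]}{\rho(q_k)}=w(q_k)-v_k(z_k)\to0 .$$

Since $\operatorname{Re}z_k\le0$,

$$1-[z_k,\rho_k]^2=\frac{(1-\rho_k^2)(1-|z_k|^2)}{|1-\rho_kz_k|^2}\le(1-\rho_k^2)\Big(1-\frac{\rho_k^2}4\Big).$$

It follows that $\liminf\rho(q_k)>r$, which contradicts the definition of $r$. □

*Proof of Theorem 1.1.* Normalize $\sup|\varphi|=1$ and put $L_1=\max(CL_0,2/\delta)$. Let $x\in\Omega$ with $\varphi(x)\neq0$. The condition preceding (0.3) holds at $x$ with $L=L_1/|\varphi(x)|$, because $1/L\le\delta/2$. Thus $f_x^{-1}$ exists, with invertible derivative, on

$$\mathrm B\big(f(x),c_0|\varphi(x)|^2\big),\qquad c_0=\frac1{2CL_1}. \tag{1.3}$$

Suppose also that $f(x)\in\mathrm B(y_0,b)$. The intersection of (1.3) with $\mathrm B(y_0,b)$ is convex. Its image under $f_x^{-1}$ is connected, contains $x$, and by (B) misses $\partial\Omega$. Hence this image lies in $\Omega$.

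For $v\in\mathbf Y$ with $0<\|v\|\le b$, set

$$S_v=\{(x,\tau)\in\Omega\times\mathbf D:\ x\text{ is regular},\ f(x)=y_0+\tau v\},\qquad\pi(x,\tau)=\tau. \tag{1.4}$$

By the inverse function theorem, $\pi$ is a local homeomorphism and its sections are holomorphic. Since $|\tau'-\tau|\le2[\tau',\tau]$, the preceding paragraph shows that

$$\rho(x,\tau)\ge\min\Big(1,\frac{c_0}{2b}\Big)|\varphi(x)|^2\qquad\text{on }S_v .$$

Lemma 1.3 now yields $\rho(x_0,0)\ge|\varphi(x_0)|^2$.

As $v$ is arbitrary, for each $y\in\mathrm B(y_0,b|\varphi(x_0)|^2)$ the segment from $y_0$ to $y$ has a unique lift which starts at $x_0$ and consists of regular points of $\Omega$. Call its endpoint $g(y)$. The lift is compact, so it is made up of finitely many pieces, each given by a local inverse of $f$. For $y'$ near $y$, the same local inverses lift the segment from $y_0$ to $y'$. Thus $g$ coincides near $y$ with a local inverse, and it is the required holomorphic extension of $f_{x_0}^{-1}$. □

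*Remark.* For $\varphi\equiv1$ this is a lifting theorem of Hadamard's type; compare John [3]. That case already contains [1, Theorem 1.1] for complex spaces: take $\Omega=\mathrm B(x_0,r)$ and let $r$ increase to the number $r_0$ of that paper. The new case is the one in which $\Omega$ contains critical points.

The subharmonicity of minus the logarithm of a radius goes back to Hartogs. The Cartan–Thullen lemma transfers an inequality between a radius and a holomorphic function from a compact set to its hull [4, §§2.5–2.6]. Comparison with the nearest singular point is Ahlfors's device [5]; see also Pommerenke [6]. Lemma 1.3 differs from these results in assuming the desired inequality nowhere, and in requiring no compactness.

## 2. Further discussion: moving the center

The radius (1.1) is exponentially small in $\Lambda$. If the center may be chosen, only a power of $\Lambda$ is lost. Let $R_*$ be the supremum of the radii of the balls in $\mathrm B(y_0,b)$ which carry an inverse branch.

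**Theorem 2.1.** *Under the hypotheses* (A)–(C),

$$R_*\ge\frac b{e\,(1+2\Lambda)}. \tag{2.1}$$

*If $\mathbf Y$ is a Hilbert space, then*

$$R_*\ge\frac b{\sqrt e\,(1+2\sqrt\Lambda)}. \tag{2.2}$$

*In both estimates the order in $\Lambda$ is the best possible.*

*Proof.* We may assume $y_0=0$, $b=1$ and $\sup|\varphi|=1$. For (2.1) put

$$\nu=1,\qquad r=\frac1{1+2\Lambda},\qquad N=\frac1r,$$

and for (2.2) put

$$\nu=2,\qquad r=\frac1{1+2\sqrt\Lambda},\qquad N=\frac1{2r^2}.$$

Let $W=|\varphi|^2\exp(-N\|f\|^\nu)$. Given $\lambda\in(0,1)$, choose $x_1\in\Omega$ with $W(x_1)\ge\lambda\sup W$ and $W(x_1)\ge W(x_0)=e^{-2\Lambda}$. Then $y_1=f(x_1)$ satisfies

$$\|y_1\|\le(2\Lambda/N)^{1/\nu}=1-r .$$

Hence $\Omega_1=\Omega\cap f^{-1}(\mathrm B(y_1,r))$ satisfies (A) and (B), with $x_1$ and $r$ in place of $x_0$ and $b$.

If $\nu=1$, then on $\Omega_1$

$$|\varphi|^2=We^{N\|f\|}\le\lambda^{-1}e^{Nr}|\varphi(x_1)|^2=\lambda^{-1}e\,|\varphi(x_1)|^2 .$$

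Theorem 1.1 gives an inverse branch on $\mathrm B(y_1,\lambda r/e)$.

If $\nu=2$, we use the denominator $\varphi_1=\varphi\exp(-N\langle f-y_1,y_1\rangle)$, where the inner product is linear in its first argument. On $\Omega_1$,

$$|\varphi_1|^2=W\exp\big(N\|y_1\|^2+N\|f-y_1\|^2\big)\le\lambda^{-1}\sqrt e\,|\varphi_1(x_1)|^2 .$$

Theorem 1.1 gives an inverse branch on $\mathrm B(y_1,\lambda r/\sqrt e)$. Letting $\lambda\to1$ proves both estimates.

To see that the orders are exact, give $\mathbf C^n$ the $\ell^\nu$ norm and put

$$f_i(x)=x_i^2+n^{-1/\nu},\qquad\Omega=f^{-1}(\mathrm B(0,1)),\qquad\varphi=x_1x_2\cdots x_n,$$

where subscripts now denote coordinates. Take a zero of $f$ as base point. On $\Omega$ the arithmetic mean of the numbers $|x_i|^2$ is at most $2n^{-1/\nu}$. By the inequality of the means, which becomes an equality at a boundary point, $\Lambda=\frac n2\log2$. Every preimage of the hyperplane $y_i=n^{-1/\nu}$ is critical. So $R(x)\le\min_i|x_i|^2\le2n^{-1/\nu}$ at every regular point. □

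*Remark.* Passing to the maximum of a weighted function is the classical way to prove Bloch's theorem. Glazyrin, Karasev and Polyanskii [7] used weighted maxima to find, independently of the dimension, large balls which avoid the zeros of a polynomial. In our setting the weight is placed on the image and the function on the source, and Theorem 1.1 connects the two.

## 3. Convergence of Newton's method

In this section we also assume that $\Omega$ has finite diameter $D$. For a regular point $x$, the partial sums of the Euler series [1, §6] are

$$E_K(x,y)=\sum_{k=0}^K\frac1{k!}\,(f_x^{-1})^{(k)}(f(x))\,(y-f(x))^k. \tag{3.1}$$

They depend only on the derivatives of $f$ at $x$ up to order $K$. Following [1, Definition 7.1], a starting point is an *approximate zero* for a solution $x^*$ if the errors $e_j$ of the iteration (0.2) satisfy $e_{j+1}\le2^{-2^j}e_j$ for all $j\ge0$.

The constants that were removed from the radius return in the degree $K$, but only through a logarithm.

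**Theorem 3.1.** *Assume* (A)–(C). *Let $R_0=be^{-2\Lambda}$, $0<\theta<1$ and $\|y-y_0\|\le\theta R_0$. Then $E_K(x_0,y)$ is an approximate zero for the solution $f_{x_0}^{-1}(y)$ of* (0.1) *as soon as*

$$\theta^{-(K+1)}>\frac{2D}{1-\theta}\,\max\Big(\frac1\delta,\ \frac{L_0D}{(1-\theta)R_0}\Big). \tag{3.2}$$

To reach the rest of $\mathrm B(y_0,b)$ we re-expand the series. We say that a regular point $x'$ is obtained from a regular point $x$ by an *Euler step* if there is a holomorphic map $s:\mathbf D\to\Omega$ such that $s(0)=x$, $s(\frac12)=x'$ and $f\circ s$ is affine. Then $E_K(x,f(x'))$ differs from $x'$ by at most $2^{-K}D$.

**Theorem 3.2.** *For each $\theta\in(0,1)$ there is a number $A_\theta$, depending on $\theta$ alone, with the following property. Assume* (A)–(C), *let $\|y-y_0\|\le\theta b$ and $0<\varepsilon<1$, and put*

$$T=A_\theta\,(1+\Lambda)\log(2/\varepsilon).$$

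*Then at most $T^2$ Euler steps lead from $x_0$ to a point $x$ with $\|f(x)-y\|\le\varepsilon b$. For each of these steps $x\mapsto x'$, the point $E_K(x,f(x'))$ is an approximate zero for $x'$ whenever*

$$2^K>2D\max(1/\delta,\ CL_0e^{T}). \tag{3.3}$$

In particular $f(\Omega)$ is dense in $\mathrm B(y_0,b)$, although no compactness has been assumed. We begin with the local statement.

**Lemma 3.3.** *Let $0<\theta<1$, and let $s:\mathbf D\to\Omega$ be holomorphic with $f\circ s$ affine. Suppose that $x=s(0)$ and $x^*=s(\theta)$ are regular, and that $\|f'(x^*)^{-1}\|\le\kappa$. If*

$$\frac{D\theta^{K+1}}{1-\theta}<\min\Big(\frac\delta2,\ \frac1{2\kappa L_0}\Big),$$

*then $E_K(x,f(x^*))$ is an approximate zero for $x^*$.*

*Proof.* The point $E_K(x,f(x^*))$ is the Taylor polynomial of $s$ of degree $K$, evaluated at $\theta$. The Taylor coefficients of positive order have norm at most $D$. Hence $e_0<\delta/2$ and $\kappa L_0e_0<\frac12$.

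As long as $e_j\le e_0$, Banach's lemma bounds the inverse derivative at the $j$th iterate by $2\kappa$, and Taylor's formula gives $e_{j+1}\le\kappa L_0e_j^2$. By induction, $\kappa L_0e_j\le2^{-2^j}$ and $e_{j+1}\le2^{-2^j}e_j$. □

*Proof of Theorem 3.1.* By Theorem 1.1, $g=f_{x_0}^{-1}$ maps $\mathrm B(y_0,R_0)$ into $\Omega$. Cauchy's inequality gives

$$\|f'(g(y))^{-1}\|=\|g'(y)\|\le \frac{D}{(1-\theta)R_0}.$$

Apply Lemma 3.3 to $s(z)=g(y_0+z(y-y_0)/\theta)$. □

*Proof of Theorem 3.2.* We may suppose that $y\ne y_0$ and $\sup|\varphi|=1$. Let $v=(y-y_0)/\theta$, and let $S$ be the part of the space $S_v$ in (1.4) where $\tau\ne\theta$. For $p=(x,\tau)\in S$, let $r(p)\le1$ be the Euclidean radius of the largest disc about $\tau$ which carries a section of $S$ through $p$. Define on $S$

$$u=\log|\varphi(x)|\le0,\qquad h=\log\frac2{r(p)}>0,\qquad G=\log\Big|\frac{1-\theta\tau}{\tau-\theta}\Big|>0 .$$

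We have

$$(1-\theta)e^{-G}\le|\tau-\theta|\le2e^{-G}.$$

So it suffices to reach a point at which $G\ge\ell$, where $\ell=\log(2/\varepsilon)$. At $p_0=(x_0,0)$ the value of $G$ is $G_0=\log(1/\theta)$, and we may assume $G_0<\ell$.

Theorem 1.1 applies at $x$ with $b(1-|\tau|)$ in place of $b$. It gives

$$r(p)\ge\min\big((1-|\tau|)|\varphi(x)|^2,\ |\tau-\theta|\big).$$

Where $G\ge G_0/6$, the number $1-|\tau|$ has a positive lower bound depending only on $\theta$. Hence there is $B>0$, depending only on $\theta$, such that

$$h\le-2u+G+B\qquad\text{wherever }G\ge G_0/6. \tag{3.4}$$

Put

$$A=\frac12+\frac{4\Lambda+B}{G_0},\qquad H=6(A+1)\ell+B+1,\qquad P=AG+2u+\frac{h^2}{2H}.$$

*One step increases $P$.* Let $p\in S$ with $u(p)>-\infty$. Let $s$ be the section through $p$ over its maximal disc, and let $a$ be given by Lemma 1.2. On the circle $|\tau'-\tau|=r(p)/2$,

$$h(s(\tau'))\ge h_a(\tau'):=\log\frac2{|\tau'-a|}>0 .$$

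After a rotation, $h_a$ equals $h(p)-\log|1-z/2|$ with $|z|=1$. Its mean square is therefore

$$h(p)^2+\frac12\sum_{k\ge1}\frac1{k^24^k}\ \ge\ h(p)^2+\frac18 .$$

Moreover, $G\circ s$ is harmonic and $u\circ s$ is subharmonic. Hence for some $\tau'$ on the circle the point $q=s(\tau')$ satisfies

$$P(q)\ge P(p)+\frac1{16H}. \tag{3.5}$$

The passage from $p$ to $q$ is an Euler step. From $r(q)\ge r(p)/2$ and Harnack's inequality we also have

$$h(q)\le h(p)+1,\qquad G(p)/3\le G(q)\le3G(p). \tag{3.6}$$

*The steps stay away from the boundary.* Starting at $p_0$, repeat this choice as long as $G<\ell$. By (3.6), all points obtained have $G\le3\ell$. We claim that they also satisfy

$$G\ge G_0/2,\qquad h\le H-1. \tag{3.7}$$

At $p_0$ this follows from (3.4), because $A\ell\ge AG_0\ge4\Lambda$. Suppose (3.7) holds at $p$. At the next point $q$ we then have $G\ge G_0/6$ and $h\le H$. By (3.4),

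$$\frac{h(q)^2}{2H}\le\frac{h(q)}2\le-u(q)+\frac{G(q)+B}2 .$$

Together with $P(q)\ge P(p_0)\ge AG_0-2\Lambda$, this gives

$$\Big(A+\frac12\Big)G(q)+u(q)\ \ge\ AG_0-2\Lambda-\frac B2=\Big(A+\frac12\Big)\frac{G_0}2 .$$

Since $u(q)\le0$, we get $G(q)\ge G_0/2$. Since $G(q)\le3\ell$, we get

$$-u(q)\le3\Big(A+\frac12\Big)\ell\le H. \tag{3.8}$$

Inserting the first inequality of (3.8) in (3.4) yields $h(q)\le6(A+1)\ell+B=H-1$. This proves the claim.

*The count.* At all points obtained, $0\le P\le3A\ell+H/2\le H$. By (3.5), the process stops after at most $16H^2$ steps. For a suitable $A_\theta$ we have $4H\le T$. Finally, (3.8) and (C) bound the inverse derivative at the end of each step by $Ce^{T}$. Lemma 3.3, with $\frac12$ in place of $\theta$, gives (3.3). □

*Remark.* For polynomials in one variable, Shub and Smale [8] analyzed Euler's iterations through the radius of the inverse branch. Kim, Martens and Sutherland [9] obtained logarithmic bounds for path lifting in that setting. In several variables, the usual certified bounds are integrals of a power of the condition number along the path; see [10, Theorem 3.1]. Beltrán and Shub [11] proved that paths of logarithmic condition length exist when the whole polynomial system may vary. In Theorem 3.2 only the right side of (0.1) moves, within one complex line. Step lengths based on the nearest singularity are used in practice by Telen, Van Barel and Verschelde [12].

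Theorem 3.2 counts exact Euler steps. It does not estimate the cost of selecting the point in (3.5), and it produces a small residual rather than an exact solution.

## 4. Under a premise of Jacobian type

In finite dimension Theorem 1.1 takes the following form.

**Theorem 4.1.** *Let $\mathrm B(y_0,b)$ be a ball for any norm on $\mathbf C^n$. Let $\Omega\subset\mathbf C^n$ be open, and let $f:\Omega\to\mathrm B(y_0,b)$ be proper and holomorphic with bounded Jacobian determinant. If $x_0$ is regular and $f(x_0)=y_0$, then*

$$R(x_0)\ \ge\ b\,\frac{|\det f'(x_0)|^2}{\sup_\Omega|\det f'|^2}. \tag{4.1}$$

*For every $n$, every norm and every value in $(0,1]$ of the quotient, there is a map for which equality holds.*

*Proof.* For $b'<b$, the set $f^{-1}(\mathrm B(y_0,b'))$ is relatively compact in $\Omega$. It satisfies (A), and it satisfies (B) with $b'$. By Cramer's rule, $\det f'$ is a denominator on it. Apply Theorem 1.1 and let $b'\to b$.

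The identity map gives equality when the quotient is $1$. For $0<a<1$, put

$$q(z)=\frac{z^2+a}{1+az^2},\qquad\xi(z)=\int_0^z\frac{2(1-a^2)\,d\zeta}{(1+a\zeta^2)^2},\qquad k(z)=\int_0^z\frac{d\zeta}{1+a\zeta^2}.$$

On $|z|<a^{-1/2}$, the function $k$ is a conformal map onto a strip, and $\operatorname{Re}(\xi'/k')>0$. Thus $\xi\circ k^{-1}$ has a derivative of positive real part on a convex domain, so $\xi$ is injective.

The map $f=q\circ\xi^{-1}$ is proper from $\xi(\mathbf D)$ onto $\mathbf D$, and it is holomorphic on a neighborhood of the closure. Since $q'(z)=z\xi'(z)$, we have $f'(\xi(z))=z$. At $x_0=\xi(i\sqrt a)$, therefore,

$$f(x_0)=0,\qquad|f'(x_0)|^2=a,\qquad\sup|f'|=1 .$$

The only preimage of $a$ is the critical point $\xi(0)$. Hence $R(x_0)=a$.

For $n>1$, choose linear coordinates in which the first basis vector has norm $1$ and $|y_1|\le\|y\|$. The product of $f$ with the identity of $\mathbf C^{n-1}$, restricted to the preimage of the unit ball, again gives equality. □

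*Remarks.* 1. Both sides of (4.1) are unchanged by a biholomorphic change of the variable $x$ with Jacobian $1$. A shear $(x_1+tx_2^2,x_2,\dots,x_n)$, centered at the base point, is such a change. For large $t$ it makes the Lipschitz constant and Smale's $\gamma$ arbitrarily large.

2. The complex field is essential. The real function $x+2\varepsilon\sin(x/\varepsilon)$ is proper, and the modulus of its derivative is greatest at $0$. Yet its inverse branch at $0$ has radius $O(\varepsilon)$.

3. For the one-variable extremal map, $a=e^{-2\Lambda}$, and an Euler step multiplies $|f(x)-a|$ by at most $3/2$. To come within $1/4$ of the value $-1/2$ takes at least $(2\Lambda-\log4)/\log(3/2)$ steps. So the bound in Theorem 3.2 must grow at least linearly in $\Lambda$. We do not know whether the square is necessary.

We now remove the base point. Let $\mathbf B$ be the Euclidean unit ball of $\mathbf C^n$.

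**Theorem 4.2.** *Let $\Omega\subset\mathbf C^n$ be a nonempty open set with $\operatorname{vol}\Omega\le\operatorname{vol}\mathbf B$. Let $f:\Omega\to\mathbf B$ be proper and holomorphic, with $|\det f'|\le M^n$. Then $M\ge1$, and $f$ has an inverse branch on a ball of radius*

$$\frac1{11\sqrt{n\log(2M)}}. \tag{4.2}$$

*Conversely, there is an absolute constant $A$ such that, for all $n\ge2$ and $M\ge An^2$, some map of this kind has no inverse branch on a ball of radius greater than $A/\sqrt{n\log M}$.*

*Proof.* The map $f$ is onto, because it is proper [13, §15.1]. So for $0<t\le1$,

$$\int_{f^{-1}(t\mathbf B)}|\det f'|^2\ \ge\ t^{2n}\operatorname{vol}\mathbf B .$$

Taking $t=1$ gives $M\ge1$. Taking $t=\frac12$ gives a point $x_0$ with $\|f(x_0)\|<\frac12$ and $|\det f'(x_0)|\ge2^{-n}$.

The preimage of $\mathrm B(f(x_0),\frac12)$ is relatively compact in $\Omega$. It satisfies (A)–(C) with $b=\frac12$ and $\Lambda\le n\log(2M)$. Now (4.2) follows from (2.2), since

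$$2\sqrt e\,\big(2+1/\sqrt{\log2}\big)<11 .$$

For the converse, let $\sigma$ be the Weierstrass sigma function of the lattice $\Gamma=\mathbf Z+i\mathbf Z$. Its zeros are the points of $\Gamma$, they are simple, and $|\sigma(z)|e^{-\pi|z|^2/2}$ is $\Gamma$-periodic. So there are positive constants $A_1,A_2$ with

$$A_1\operatorname{dist}(z,\Gamma)\le|\sigma(z)|\le A_2e^{\pi|z|^2/2}.$$

Let $k=\lfloor\sqrt{n-1}\rfloor$, and define $m>0$ by $\pi m^2=\frac12\log M$. Let $c_1,\dots,c_{n-1}$ run through all the points $(\alpha+i\beta)/k$ with integers $0\le\alpha,\beta<k$, repetitions being allowed. Put

$$p_j(t)=\frac{2k}{A_1}\,\sigma(mt-c_j).$$

The zeros of the $p_j$ together form the lattice $\Gamma/(km)$. On the circle of radius $1/(2km)$ about a zero of $p_j$ we have $|p_j|\ge1$. By Rouché's theorem, $p_j$ takes every value of $\mathbf D$ inside that circle. For $|t|\le1$,

$$1+|p_j(t)|\le Q:=1+\frac{2kA_2}{A_1}e^{\pi(m^2+2)} .$$

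Define a proper map of $\mathbf C^n$ by

$$f_j(x)=4nQx_j^2+p_j(2x_n)\quad(j<n),\qquad f_n(x)=2x_n,$$

and let $\Omega=f^{-1}(\mathbf B)$. On $\Omega$ we have $|x_n|<\frac12$, and $|x_j|^2<1/(4n)$ for $j<n$. Hence $\Omega\subset\mathbf B$ and $|\det f'|\le(4\sqrt n\,Q)^n$. Here $4\sqrt n\,Q\le A_3n\sqrt M$ with an absolute constant $A_3$, and this is at most $M$ when $M\ge A_3^2n^2$.

Given $y\in\mathbf B$, we can change its last coordinate by less than $2/(km)$ so as to obtain a point $y'$ with $y_j'=p_j(y_n')$ for some $j$. Every preimage of $y'$ has $x_j=0$ and is critical. Thus no inverse branch exists on a ball of radius greater than $2/(km)$, which is $O(1/\sqrt{n\log M})$. □

*Remark.* Bloch's theorem fails in several variables without a further hypothesis; see Wu [14]. The known substitutes, among them those of Takahashi [15], Harris [16], and Chen and Gauthier [17], assume a bound on the map, on its derivative or on its distortion. Their radii decrease like a power of that bound. Theorem 4.2 assumes properness instead. It uses only the determinant, and its radius decreases like the inverse square root of a logarithm.

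## 5. Under a premise of Hilbert–Schmidt type

The center condition of [1] keeps $\|f'(x_0)^{-1}f'(x)-\mathrm I\|$ below $1$ on the ball where it is used. If the deviation is measured in the Hilbert–Schmidt norm $\|\cdot\|_2$, any finite bound suffices.

**Theorem 5.1.** *Let $\mathbf X$ be a Hilbert space. Assume* (A) *and* (B), *and suppose that $x_0$ is regular and*

$$\|f'(x_0)^{-1}f'(x)-\mathrm I\|_2\le\omega,\qquad x\in\Omega. \tag{5.1}$$

*Then* (C) *holds with $\Lambda\le\omega^2/2$. In particular,*

$$R(x_0)\ge be^{-\omega^2}.$$

*If $\mathbf Y$ is also a Hilbert space, then $R_*\ge b/(\sqrt e\,(1+\sqrt2\,\omega))$. If $\Omega$ is bounded, then Theorem 3.2 holds with $T=A_\theta(1+\omega^2/2)\log(2/\varepsilon)$.*

*Proof.* We use the following facts about Carleman's determinant [18, §XI.6]. The function $V\mapsto\det_2(\mathrm I+V)$ is holomorphic on the space of Hilbert–Schmidt operators. It equals $1$ at $V=0$ and vanishes exactly when $\mathrm I+V$ is not invertible. It satisfies

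$$|{\det}_2(\mathrm I+V)|\le e^{\|V\|_2^2/2},\qquad|{\det}_2(\mathrm I+V)|\,\|(\mathrm I+V)^{-1}\|\le e^{(1+\|V\|_2^2)/2}.$$

The map $V(x)=f'(x_0)^{-1}f'(x)-\mathrm I$ is bounded in $\|\cdot\|_2$ and has holomorphic matrix entries, so it is holomorphic for that norm. Hence $\varphi(x)=\det_2(\mathrm I+V(x))$ is a denominator with $\varphi(x_0)=1$ and $|\varphi|\le e^{\omega^2/2}$. The remaining assertions follow from Theorems 1.1, 2.1 and 3.2. □

## 6. Application to homogeneous polynomial maps

A nonconstant holomorphic self-map $f$ of $\mathbf P^n$ is induced by a map $F:\mathbf C^{n+1}\to\mathbf C^{n+1}$ whose components are forms of one degree $d\ge1$ with no common zero except $0$. We use the Fubini–Study distance $\arccos(|\langle x,y\rangle|/(\|x\|\,\|y\|))$. For these maps no bound on the degree or on the conditioning is needed.

**Theorem 6.1.** *Every nonconstant holomorphic map $f:\mathbf P^n\to\mathbf P^n$ has a holomorphic inverse branch on some ball of radius*

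$$\arctan\frac1{\sqrt{2e(n+1)}}. \tag{6.1}$$

*The map which squares each homogeneous coordinate has none on any ball of radius greater than $\arctan(1/\sqrt n)$.*

*Proof.* The map $F$ is proper, and $\det F'$ is a nonzero form of degree $(n+1)(d-1)$. Put $N=(n+1)(d-1)/d$, so that $0\le N<n+1$. The function $|\det F'(x)|/\|F(x)\|^N$ is continuous on $\mathbf P^n$. Let $x_0$ be a point where it is greatest. After scaling $x_0$ and applying a unitary map to the image, we may assume $F(x_0)=(1,0)\in\mathbf C\times\mathbf C^n$. Then

$$|\det F'(x)|\le|\det F'(x_0)|\,\|F(x)\|^N. \tag{6.2}$$

Let $b=1/\sqrt{2(n+1)}$. Since $(1+b^2)^N<\sqrt e$, there is $\eta\in(0,1)$ with

$$\big((1+\eta)^2+b^2\big)^N\le\sqrt e .$$

The set $\{(w,y):|w-1|<\eta,\ \|y\|<b\}$ is the ball with center $(1,0)$ and radius $b$ for the norm $\max(b|w|/\eta,\|y\|)$. On its preimage, (6.2) gives

$$|\det F'|^2\le\sqrt e\,|\det F'(x_0)|^2 .$$

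By Theorem 4.1, $g=F_{x_0}^{-1}$ exists on the concentric ball of radius $b/\sqrt e$. Hence $[1:y]\mapsto[g(1,y)]$ is an inverse branch of $f$ on $\{[1:y]:\|y\|<b/\sqrt e\}$. This set is a ball of radius (6.1).

For the second assertion, note that every unit vector of $\mathbf C^{n+1}$ has a coordinate of modulus at most $1/\sqrt{n+1}$. So every point of $\mathbf P^n$ lies within distance $\arctan(1/\sqrt n)$ of a coordinate hyperplane. Under the squaring map, all preimages of such a hyperplane are critical. □

*Remark.* For meromorphic functions of one variable, the exact spherical Bloch constant was found by Bonk and Eremenko [19]. Inverse branches of self-maps of $\mathbf P^n$ over small balls are constructed in complex dynamics by counting critical values on lines; see Briend and Duval [20]. To our knowledge, the exact order in $n$ of the radius valid for all maps had not been determined.
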